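# The Exact Trade-off for Near-Consistent Scheduling with Binary Speed Predictions on Many Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with speed predictions, jobs are packed into $m$ bags before the machine speeds are known. We study speeds in $\{0,1\}$, where the prediction is the number of available machines. For this case, Balkanski, Ou, Stein and Wei gave a $1$-consistent and $2$-robust algorithm, and a lower bound of $(4-2\alpha)/3$ on the robustness of deterministic $(1+\alpha)$-consistent algorithms.

We raise the lower bound to $2/(1+\alpha)$ for all $\alpha\in(0,1/3)$ and $m\ge 2/\alpha$. Our main result is that this bound is exact, for arbitrary job sizes and predictions, when $\alpha\le 1/7$ and $m$ is sufficiently large in terms of $\alpha$. For every $m$ and $\alpha\le 1/3$, we achieve robustness $1+1/(1+\alpha)$. Finally, we show that randomization changes the order of the trade-off. As $\alpha\to0$, the optimal robustness in the worst case over $m$ is $2-\Theta(\alpha)$ for deterministic algorithms and $2-\Theta(\sqrt\alpha)$ for randomized ones. All results are information-theoretic.

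## 1 Introduction

Work must often be divided into indivisible units before it is known how many machines will process it. An estimate of this number is usually available, but a division tailored to the estimate can be poor when even one machine is missing. The framework of *algorithms with predictions* [9] describes this tension by two approximation ratios. The *consistency* is the ratio under a correct prediction, and the *robustness* is the ratio under an arbitrary one.

Stein and Zhong [11] introduced the problem without predictions. Jobs are first grouped into $m$ bags. The number of identical machines is then revealed, and the bags are scheduled to minimize the makespan. They proved that the best ratio lies between $4/3$ and $5/3$. Eberle et al. [5] found the optimal ratios for equal-size and infinitesimal jobs and extended the model to general speeds, for which see also [10]. Later work considers a random number of machines [2, 6] and the total completion time objective [3].

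Balkanski, Ou, Stein and Wei [1] added predictions and called the resulting problem *scheduling with speed predictions* (SSP). For general speeds, they determined the robustness at consistency $1+\alpha$ up to a constant factor. For speeds in $\{0,1\}$, they settled the endpoint $\alpha=0$, where robustness $2$ is achievable and $2-2/m$ is necessary. For $\alpha>0$ their upper bound remains $2$. Their lower bound of $(4-2\alpha)/3$ lies below the bound of $4/3$ from [11], which needs no consistency assumption. This leaves the following question open.

> *When the number of machines is predicted, how much robustness can be gained by giving up a little consistency?*

**Our results.** We answer the question exactly on an interval of consistency values, provided that there are many machines.

**Theorem (Theorems 1 and 2 combined).** *For every $\alpha\in(0,1/7]$ there is an $m^*(\alpha)$ such that, for all $m\ge m^*(\alpha)$, the best robustness of a deterministic $(1+\alpha)$-consistent algorithm for $\{0,1\}$-speed SSP is exactly $2/(1+\alpha)$.*

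In this range, the product of consistency and robustness is therefore $2$, with no error term. We also prove the following results, collected in Table 1.

- The lower bound holds for all $\alpha\in(0,1/3)$ and $m\ge2/\alpha$. It uses the prediction that no machine fails. For that prediction and large $m$, it is tight for all $\alpha<1/5$.
- For every $m$ and $\alpha\in(0,1/3]$, robustness $1+1/(1+\alpha)$ is achievable (Theorem 3).
- For $\alpha\in(0,1/25]$, randomized algorithms can achieve robustness $2-\sqrt\alpha/2$, and cannot do better than $2-2\sqrt{2\alpha}-2/m$ (Theorem 4).

| Algorithms | Range | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic [1] | $\alpha<1/2$, worst case over $m$ | $(4-2\alpha)/3$ | $2$ |
| Deterministic | $\alpha\le1/7$, $m\ge m^*(\alpha)$ | $2/(1+\alpha)$ | $2/(1+\alpha)$ |
| Deterministic | $\alpha<1/3$, $m\ge2/\alpha$ | $2/(1+\alpha)$ | $1+1/(1+\alpha)$ |
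| Randomized | $\alpha\le1/25$, $m\ge2$ | $2-2\sqrt{2\alpha}-2/m$ | $2-\sqrt\alpha/2$ |

**Table 1.** Robustness at consistency $1+\alpha$ for speeds in $\{0,1\}$ and general jobs.

Our algorithms use optimal schedules as subroutines, and we make no claim about their running time. The threshold $m^*(\alpha)$ is not explicit. For general predictions, the exact trade-off remains open when $\alpha>1/7$ or $m<m^*(\alpha)$.

**Technical overview.** The lower bound uses two job sizes. They are chosen so that consistency forces $m$ equal bags, while a makespan just above $1+\alpha$ would be enough to save a machine.

For the upper bound, suppose first that all $m$ machines are predicted to be available and that the optimal makespan on them is $1$. A packing into bags of size at most $1$ has ratio at most $2/(1+\alpha)$ whenever the true optimum exceeds $1+\alpha$. A packing into as few bags of size at most $1+\alpha$ as possible handles the remaining scenarios. We pack about half of the jobs in each way. The second packing may save only one bag, so we cannot afford any additive loss in the number of bags. We avoid this loss by rounding inside a cone of pairs of packings.

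For other predictions, we compare the predicted schedule with the optimal packings for smaller makespans. Either a refinement of the predicted schedule is robust, or one of these packings has so few bags that any even distribution of them over the predicted machines is consistent. In the second case, we move jobs between bags on the same machine to make the bag sizes unequal. The usefulness of unequal bags goes back to [11, 5].

## 2 Preliminaries

We use the model of [1]. The input consists of jobs with sizes $p_j>0$, a number $m$, and a prediction $\hat m\in[m]$. The algorithm partitions the jobs into at most $m$ bags. The true number $m_0\in[m]$ of identical machines is then revealed, and the bags are scheduled optimally on these machines. We write $p(B)$ for the total size of a bag $B$ and $P$ for the total size of all jobs. Empty bags are discarded unless stated otherwise.

Let $opt(x)$ be the optimal makespan of the individual jobs on $x$ machines. A partition is *$c$-consistent* if its makespan on $\hat m$ machines is at most $c\cdot opt(\hat m)$. It is *$r$-robust* if its makespan on $m_0$ machines is at most $r\cdot opt(m_0)$ for every $m_0$. For randomized algorithms, these definitions refer to the expected makespan, and $m_0$ is fixed independently of the random choices.

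We scale the sizes so that $opt(m)=1$. Then $p_j\le1$ for all $j$, and $P\le m$. We set $D=opt(\hat m)\ge1$.

For a *level* $T\ge1$, let $N(T)$ be the least number of machines on which the jobs can be scheduled with makespan at most $T$. The function $N$ is non-increasing and satisfies $P/T\le N(T)\le m$. Moreover, $N(T)\le\hat m$ if and only if $T\ge D$.

A partition is *$r$-good at level $T$* if its bags can be scheduled on $N(T)$ machines with makespan at most $rT$. Since $m_0\ge N(opt(m_0))$, a partition that is $r$-good at level $opt(m_0)$ has ratio at most $r$ on $m_0$ machines. Hence a partition that is $r$-good at all levels is $r$-robust. Refining a partition preserves both goodness and consistency.

We use the following variant of a property of the Longest Processing Time first algorithm [5, 1].

**Lemma 1.** *Consider items of total size $L$ and maximum size $a$, and let $k\ge1$. Among the partitions into $k$ possibly empty parts that minimize the largest part, there is one in which every part with at least two items is at most twice as large as every other part. Its parts have size at most $\max\{a,\,2L/(k+1)\}$.*

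*Proof.* Among the optimal partitions, choose one that minimizes the sum of the squared part sizes. Suppose that a part $X$ has at least two items and is more than twice as large as a part $Y$. Moving the smallest item of $X$ to $Y$ decreases the sum of squares without increasing the maximum, a contradiction. Finally, if the largest part has size $b$ and at least two items, then $L\ge b+(k-1)b/2$. ∎

We call such a partition *balanced*. To *halve* a bag is to replace it by a balanced partition into two parts. Each half of a bag $B$ has size at most the larger of $2p(B)/3$ and the largest job in $B$.

Let $\mathcal F$ be a balanced partition of all jobs into $\hat m$ parts, so that its largest part has size $D$. For $c\ge1$, let $\mathcal B_c$ be a balanced partition of all jobs into $N(c)$ parts, so that its parts have size at most $c$.

A partition is *thick* if all its bags have size at most $1$, or all its bags have size at least $1/2$. A bag of size more than $1$ contains at least two jobs, so every balanced partition of jobs is thick.

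## 3 Consistency Times Robustness is at Least Two

The lower bound for $\alpha=0$ in [1] forces all bags to be equal and then removes one machine. With unit jobs, this idea gives only a step function of $\alpha$. Two job sizes give the whole curve.

**Theorem 1.** *Let $\alpha\in(0,1/3)$ and $m\ge2/\alpha$. Every deterministic $(1+\alpha)$-consistent algorithm for $\{0,1\}$-speed SSP has robustness at least $2/(1+\alpha)$, even when $\hat m=m$ and there are only two job sizes.*

*Proof.* Let $k$ be the largest integer smaller than $(1-\alpha)/(2\alpha)$. Then $k\ge1$, $4k+2<2/\alpha\le m$, and
$$\alpha<\frac{1-\alpha}{2k}\le\frac{k+1}{k}\,\alpha\le2\alpha .$$
For a sufficiently small $\epsilon>0$, set
$$x=\frac{1+\alpha+\epsilon}{2},\qquad y=\frac{1-\alpha-\epsilon}{2k}\in(\alpha,2\alpha].$$
The instance has $m$ jobs of size $x$ and $km$ jobs of size $y$, and the prediction is $\hat m=m$. Since $x+ky=1$, we have $opt(m)=1$.

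In a $(1+\alpha)$-consistent partition, every bag has size at most $1+\alpha$. As $2x>1+\alpha$, there are $m$ bags and each has exactly one job of size $x$. As $x+(k+1)y=1+y>1+\alpha$, each bag has at most $k$ jobs of size $y$, and hence exactly $k$. All bags therefore have size $1$, and their makespan on $m-1$ machines is $2$.

Now consider the jobs in any $4k+2$ of these bags. Those of size $x$ fit in pairs on $2k+1$ machines, with load $1+\alpha+\epsilon$. The $2k(2k+1)$ jobs of size $y$ fit on $2k$ machines, with load
$$(2k+1)y=1-\alpha-\epsilon+y\le1+\alpha.$$
This uses only $4k+1$ machines, so $opt(m-1)\le1+\alpha+\epsilon$. Letting $\epsilon\to0$ proves the theorem. ∎

## 4 The Algorithm

In this section we match Theorem 1. Throughout, we write
$$R=\frac2{1+\alpha},\qquad q(T)=\left\lfloor\frac{(1+\alpha)D}{T}\right\rfloor .$$

The algorithm has three subroutines. The subroutine Split$(\mathcal B,\beta)$ goes through the bags of $\mathcal B$ of size more than $1/(1-\beta)$ and halves each of them once, stopping early if there are $m$ bags. The subroutine Exchange moves jobs between bags of $\mathcal B_c$, and Mix combines $\mathcal B_D$ with $\mathcal B_{(1+\alpha)D}$. These two are specified in the proofs of Lemmas 5 and 8.

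**Algorithm 1.** *Input:* the job sizes, $m$, $\hat m$, and $\alpha\in(0,1/7]$.

1. If $D<4/3$, return the output of Mix.
2. If $D\le7/4$, return Split$(\mathcal F,\alpha)$.
3. If $N(c)\le q(c)\hat m$ for some $c\in[1,7/4]$, return Exchange$(c,q(c))$.
4. Otherwise, replace each part of $\mathcal F$ by a balanced partition into as few bags of size at most $R$ as possible. Call the result $\mathcal G$, and return Split$(\mathcal G,\alpha)$.

### 4.1 Analysis of the algorithm

We first give a criterion for a partition to be good at a level. We then analyze lines 2–4, which work for every $m$, and finally line 1.

#### A criterion for robustness

Fix a level $T$ and a target ratio $r=2/(1+\beta)$ with $\beta\in[0,1/5]$. A bag $B$ is *light* if $p(B)\le(r-1)T$, *heavy* if $p(B)>rT/2=T/(1+\beta)$, and *medium* otherwise. Light, medium and heavy bags have weight $w(B)=0$, $1/2$ and $1$, respectively. The *surplus* of $B$ is $\sigma(B)=p(B)-Tw(B)$.

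A medium bag has $T<p(B)/(r-1)$, and a heavy bag has $T<(1+\beta)p(B)$. This gives the following bounds.

- Every bag has $\sigma(B)\ge-\beta\,p(B)$.
- A bag that is not heavy has $\sigma(B)\ge p(B)/4$. If $r\ge7/4$, it has $\sigma(B)\ge p(B)/3$.
- If $r=7/4$, every bag has $\sigma(B)>-T/8$, and a medium bag has $\sigma(B)>T/4$.

**Lemma 2.** *A partition whose bags have size at most $rT$ is $r$-good at level $T$ if at most $N(T)$ of its bags are not light. The same holds if its total surplus exceeds $-T/2$.*

*Proof.* Let $W$ be the total weight. Under the first condition, $W\le N(T)$. Under the second, $W<P/T+1/2\le N(T)+1/2$. Since $2W$ is an integer, again $W\le N(T)$.

Give each heavy bag its own machine and schedule the medium bags two per machine. This uses $\lceil W\rceil\le N(T)$ machines, each with load at most $rT$. Then, as in list scheduling [8], add each light bag to a least loaded machine among all $N(T)$. That machine has load at most $P/N(T)\le T$ beforehand, and at most $rT$ afterwards. ∎

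When all $m$ bags are in use, their average size is at most $1$. To exploit this, define $\psi(B)=\sigma(B)+p(B)-1$. Since $P\le m$, a partition with exactly $m$ bags satisfies
$$\sum_B\sigma(B)\ \ge\ \sum_B\psi(B).\tag{1}$$

**Lemma 3.** *Let $\beta\le1/7$. Then $\psi(B)\ge0$ if $p(B)\ge1/(1-\beta)$, and also if $B$ is not heavy and $p(B)\ge1/2$. Two light bags $B,B'$ of total size at least $1$ satisfy $\psi(B)+\psi(B')\ge0$.*

*Proof.* Every bag has $\psi(B)\ge(1-\beta)p(B)-1$. A light bag has $\psi(B)=2p(B)-1$. A medium bag has $p(B)>(r-1)T\ge3/4$, so $\psi(B)\ge\frac43p(B)-1>0$. ∎

#### Analysis of Split and Exchange

**Lemma 4.** *Let $\beta\in(0,1/7]$, $r=2/(1+\beta)$ and $c\ge(1+\beta)/(1-\beta)$. Let $\mathcal B$ be a thick partition into at most $m$ bags of size at most $\frac32(r-1)c$. Then Split$(\mathcal B,\beta)$ is $r$-good at every level $T\ge c$.*

*Proof.* Fix $T\ge c$. All bags have size at most $\frac32(r-1)c\le rT$. The assumption on $c$ says that $(r-1)c\ge1$. By Lemma 1, every half has size at most $(r-1)c$ and is light.

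Call a bag of $\mathcal B$ big if its size exceeds $1/(1-\beta)$. The other bags of $\mathcal B$ are not heavy, because $1/(1-\beta)\le c/(1+\beta)$. If all big bags are halved, then no bag is heavy and the total surplus is nonnegative.

Otherwise, the output has exactly $m$ bags. Since $\mathcal B$ is thick and has a big bag, all its bags have size at least $1/2$. Lemma 3 applies to each intact bag and to each pair of halves, so the total surplus is nonnegative by (1). In both cases Lemma 2 finishes the proof. ∎

The next lemma applies when each predicted machine has room for any $q\ge2$ bags of $\mathcal B_c$.

**Lemma 5.** *Let $c\in[1,7/4]$, and let $q\ge2$ be an integer with $N(c)\le q\hat m$. There is a $7/4$-robust partition Exchange$(c,q)$ into at most $m$ bags whose makespan on $\hat m$ machines is at most $qc$.*

*Proof.* We use $r=7/4$ and $\beta=1/7$. Give each of the $\hat m$ machines $q$ slots, and divide the slots of each machine into *cells* of two or three slots. We put the bags of $\mathcal B_c$ into distinct slots and afterwards never move a job out of its cell. This guarantees makespan at most $qc$.

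Some bags, specified below, are *active*. They are placed first, and each cell is filled before the next one is started. The other bags take the remaining slots. A cell is *active* if it has at least two active bags. At most one active bag lies outside the active cells, and we call it the *lone* bag.

An *exchange* in an active cell takes an active bag $X$, the donor, and divides it into parts $X_1$ and $X_2$. It replaces $X$ by $X_1$ and adds $X_2$ to another active bag of the cell. Exchanges leave the number of bags equal to $N(c)$, and we will check that all sizes stay at most $7/4$. The resulting partition and its refinements are then $7/4$-good at all levels $T\le c$. It remains to treat a level $T>c$.

*Case 1: $c\le7/6$.* A bag is active if its size exceeds $3c/4$, so all inactive bags are light. An active bag is *rigid* if it contains a job larger than $3c/4$, and *flexible* otherwise.

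If there are at least as many flexible bags as active cells, arrange the active bags so that every active cell has a flexible bag. Otherwise, put the flexible bags into distinct active cells. In each active cell that has a flexible bag, make one exchange by halving a flexible donor, with $X_1$ the larger half. Then
$$3c/8<p(X_1)\le3c/4\qquad\text{and}\qquad p(X_2)\le c/2.$$
Thus $X_1$ is light, and all bags have size at most $3c/2\le7/4$. The other active bags of the cell now have total size at most $5c/2$. The total surplus of the active bags in this cell is therefore at least
$$\frac{3c}8-\frac17\cdot\frac{5c}2>0 .\tag{2}$$

If every active cell had an exchange, then only the lone bag can make the total surplus negative. The total surplus exceeds $-T/8$, and Lemma 2 applies.

Otherwise, every flexible bag was a donor. Hence every bag that is not light contains a job larger than $3c/4$. If $T\le3c/2$, no two such jobs fit together within makespan $T$, so at most $N(T)$ bags are not light. If $T>3c/2$, all unchanged bags are light, so the total surplus is nonnegative by (2). Lemma 2 applies in either case.

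*Case 2: $c>7/6$.* Now $7T/8>1$, so bags of size at most $1$ are not heavy. We divide the other bags of $\mathcal B_c$ into three types.

- Type 1 bags have size in $(1,7/6]$.
- Type 2 bags have size more than $7/6$ and contain a job larger than $3c/4$.
- Type 3 bags have size more than $7/6$ and contain no such job.

The bags of types 1 and 2 are active, and we make one exchange in every active cell. If the cell has a bag of type 2, this bag is the donor and $X_1$ consists of its largest job. In that case $3c/4<1$ and $p(X_2)<c/4$, so the recipient has size less than $5c/4<5/3$. Otherwise we halve a bag of type 1 and let $X_1$ be the larger half. The recipient is then also of type 1, and ends with size at most $7/6+7/12=7/4$.

Either way, $1/2<p(X_1)\le1$, and the cell has at most two other active bags, each of size at most $7/4$. If $X_1$ is light, the total surplus of the active bags in the cell is at least $\frac12-2\cdot\frac17\cdot\frac74=0$. If $X_1$ is medium, it is at least $\frac T4-2\cdot\frac T8=0$.

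After the exchanges, we halve the bags of type 3 one at a time, until all are halved or there are $m$ bags. The halves have size at most $3c/4$ and are light. If all bags of type 3 are halved, the total surplus exceeds $-T/8$.

Otherwise there are exactly $m$ bags, and by thickness all bags of $\mathcal B_c$ have size at least $1/2$. By Lemma 3, the intact inactive bags and the pairs of halves contribute nonnegatively to $\sum\psi$. The active bags of an active cell have average size more than $1$ and nonnegative total surplus, so they also contribute nonnegatively. The lone bag has $\psi>\sigma>-T/8$. By (1), the total surplus again exceeds $-T/8$, and Lemma 2 applies. ∎

We can now analyze lines 2–4. The two alternatives in the next lemma will be used separately in Section 5.2.

**Lemma 6.** *Let $\alpha\in(0,1/7]$ and $D\ge4/3$. For every $m$, Algorithm 1 returns at most $m$ bags. They form a partition that is either $1$-consistent and $R$-robust, or $(1+\alpha)$-consistent and $7/4$-robust.*

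*Proof.* Note that $R\ge7/4$ and $(1+\alpha)/(1-\alpha)\le4/3$.

In line 2, the output refines $\mathcal F$ and is $1$-consistent. By Lemma 4 with $c=D$, it is $R$-good at all levels $T\ge D$. At a level $T<D$ we have $N(T)>\hat m$, so each part of $\mathcal F$ can have its own machine. The makespan is then $D\le R$.

In line 3, we have $c<D$, so $N(c)>\hat m$ and $q(c)\ge2$. Lemma 5 gives a $7/4$-robust partition whose makespan on $\hat m$ machines is at most $q(c)\,c\le(1+\alpha)D$.

In line 4, the output again refines $\mathcal F$. For every $T\in[1,7/4]$ we have $q(T)\ge1$,
$$q(T)\,\hat m<N(T),\qquad\text{and}\qquad\frac{2D}{q(T)+1}<RT.\tag{3}$$
By Lemma 1 and (3) at $T=1$, each part of $\mathcal F$ needs at most $q(1)$ bags of size at most $R$. Hence $\mathcal G$ has fewer than $N(1)\le m$ bags.

For $T\le7/4$, treat the bags that come from one part of $\mathcal F$ as items. By Lemma 1 and (3), they fit on $q(T)$ machines with makespan at most $RT$. Doing this for every part uses fewer than $N(T)$ machines, so $\mathcal G$ is $R$-good at level $T$.

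Next we show that all bags of $\mathcal G$ have size at least $1/2$. This holds for an undivided part, because $\mathcal F$ is thick and $D>1$. In a divided part, any two bags have total size more than $R$, since the number of bags is minimal. If one had size less than $1/2$, another would have size more than $R-1/2>1$. This is impossible in a balanced partition.

Thus $\mathcal G$ is thick, and its bags have size at most $R\le\frac32(R-1)\cdot\frac74$. Lemma 4 with $c=7/4$ covers the remaining levels. ∎

#### Analysis of Mix

The next lemma interpolates between two packings of the same jobs. Its main feature is that (i) has no additive error. The proof is in Appendix A.

**Lemma 7.** *For every $\epsilon\in(0,1/5]$ there is an $a_0\ge2$ with the following property. Suppose that jobs of total size $P$ have a partition $\mathcal A$ into $a\ge a_0$ bags of size at most $1$, and a partition $\mathcal B$ into $b\le a$ bags of size at most $2$. Suppose also that $P\ge a/2$. Then the jobs of some subcollection $\mathcal B'\subseteq\mathcal B$ can be repacked into a collection of bags $\mathcal A'$ such that*

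*(i) $|\mathcal A'|-|\mathcal B'|\le(a-b)/2$;*

*(ii) every bag of $\mathcal A'$ has size at most $1+\epsilon$;*

*(iii) the bags of $\mathcal A'$ of size at most $1$ have total size at least $4P/9$.*

**Lemma 8.** *For every $\alpha\in(0,1/5)$ there is an $m^*(\alpha)$ such that, if $m\ge m^*(\alpha)$ and $(1+\alpha)D\le R$, there is a $(1+\alpha)$-consistent and $R$-robust partition into at most $m$ bags.*

*Proof.* We use $r=R$ and $\beta=\alpha$. Let $\epsilon=\min\{\alpha,\frac32(R-1)-1\}$, which is positive because $R>5/3$. Take $a_0$ from Lemma 7 and set $m^*(\alpha)=\max\{2a_0,\lceil2/\alpha\rceil\}$. Let $\mathcal A=\mathcal B_D$ and $\mathcal B=\mathcal B_{(1+\alpha)D}$. They have $a=N(D)\le\hat m$ and $b=N((1+\alpha)D)\le a$ bags, respectively.

Call a job *huge* if it is larger than $2D/3$. Any two huge jobs have total size more than $(1+\alpha)D$. If a bag of size at most $(1+\epsilon)D$ has no huge job, its halves have size at most $\frac23(1+\epsilon)D\le(R-1)D$. They are therefore light at every level $T\ge D$.

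Suppose first that $a<a_0$. Then Mix halves every bag of $\mathcal A$ that has no huge job, which gives at most $2a\le m$ bags. As a refinement of $\mathcal A$, this partition is $1$-consistent and $R$-good at levels $T\le D$. For $D\le T\le(1+\alpha)D$, each bag that is not light contains a huge job, so there are at most $N(T)$ such bags. For $T>(1+\alpha)D$, no bag is heavy. Lemma 2 covers both ranges.

Now suppose that $a\ge a_0$. By the minimality of $a$, any two bags of $\mathcal A$ have total size more than $D$, so $P\ge aD/2$. We apply Lemma 7 with all sizes divided by $D$, and replace $\mathcal B'$ by $\mathcal A'$ in $\mathcal B$. This gives $b+j$ bags of size at most $(1+\alpha)D$, where $j=|\mathcal A'|-|\mathcal B'|$. The definition of $b$ implies $j\ge0$.

The bags of $\mathcal B'$ contain at most $|\mathcal B'|$ huge jobs. Hence at least $j$ bags of $\mathcal A'$ have no huge job, and Mix halves $j$ of them. By (i), the final partition has at most $b+2j\le a\le\hat m$ bags, so it is $(1+\alpha)$-consistent. For robustness we check the conditions of Lemma 2, noting that all bags have size at most $(1+\alpha)D\le R$.

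- If $T\le D$, there are at most $a\le N(T)$ bags.
- If $D\le T\le(1+\alpha)D$, the halves are light, so at most $b\le N(T)$ bags are not light.
- If $T>(1+\alpha)D$, the bags of size at most $D$ are not heavy. By (iii), they have total size at least $4P/9$. The total surplus is thus at least $\frac14\cdot\frac{4P}9-\frac15\cdot\frac{5P}9=0$. ∎

Together, Lemmas 6 and 8 give the matching upper bound.

**Theorem 2.** *Let $\alpha\in(0,1/7]$ and $m\ge m^*(\alpha)$. Then Algorithm 1 is $(1+\alpha)$-consistent and $2/(1+\alpha)$-robust for $\{0,1\}$-speed SSP. When $\hat m=m$, Mix has the same guarantees for all $\alpha\in(0,1/5)$ and $m\ge m^*(\alpha)$.*

*Proof.* Let $\alpha\le1/7$, so that $R\ge7/4$. If $D\ge4/3$, apply Lemma 6. If $D<4/3$, then $(1+\alpha)D<32/21<R$, and Lemma 8 applies. For the second claim, $\hat m=m$ gives $D=1$, and $1+\alpha<6/5<R$. Lemma 8 applies again. ∎

## 5 Extensions

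The lemmas above also give bounds that do not require $m$ to be large.

### 5.1 A trade-off for every number of machines

**Theorem 3.** *For every $m$ and $\alpha\in(0,1/3]$, there is a deterministic $(1+\alpha)$-consistent and $\left(1+\frac1{1+\alpha}\right)$-robust algorithm for $\{0,1\}$-speed SSP.*

*Proof.* Let $\beta=\alpha/(2+\alpha)\le1/7$. Then
$$\frac{1+\beta}{1-\beta}=1+\alpha\qquad\text{and}\qquad r=\frac2{1+\beta}=1+\frac1{1+\alpha}\ge\frac74 .$$
If $D\ge4/3$, apply Lemma 6 with $\beta$ in place of $\alpha$.

Otherwise, let $c=\max\{D,1+\alpha\}\le4/3$ and return Split$(\mathcal B_c,\beta)$. The partition $\mathcal B_c$ has $N(c)\le\hat m$ bags of size at most $c\le(1+\alpha)D$. It is therefore $(1+\alpha)$-consistent, and it is $r$-good at levels $T\le c$ because $c\le r$. Lemma 4 covers the levels $T\ge c$. ∎

### 5.2 Improved trade-off by randomization

A random choice between two algorithms achieves the average of their guarantees, which by itself gives only $2-\Theta(\alpha)$. We gain more by choosing between two partitions that are never both bad for the same $m_0$. The lower bound adapts the counting argument for infinitesimal jobs from [11] and [5, Theorem 2.8].

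**Theorem 4.** *Let $\alpha\in(0,1/25]$ and $m\ge2$. There is a randomized $(1+\alpha)$-consistent and $(2-\sqrt\alpha/2)$-robust algorithm for $\{0,1\}$-speed SSP. Every randomized $(1+\alpha)$-consistent algorithm has robustness at least $2-2\sqrt{2\alpha}-2/m$.*

*Proof.* For the upper bound, let $\beta=\sqrt\alpha/2\le1/10$, $r=2/(1+\beta)$ and $\lambda=2\sqrt\alpha\le2/5$. We construct two $2$-robust partitions $\mathcal Q_0$ and $\mathcal Q_1$ with the following properties.

- $\mathcal Q_0$ is $1$-consistent and $\mathcal Q_1$ is $(1+\beta)$-consistent.
- For each $m_0$, either $\mathcal Q_0$ has ratio at most $r$ or $\mathcal Q_1$ has ratio at most $7/4$.

We output $\mathcal Q_1$ with probability $\lambda$ and $\mathcal Q_0$ otherwise. The consistency is at most $1+\lambda\beta=1+\alpha$. Since $2-r\ge\frac{10}{11}\sqrt\alpha$, the robustness is at most
$$2-\min\left\{(1-\lambda)(2-r),\ \frac\lambda4\right\}\le2-\frac{\sqrt\alpha}2 .$$

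If $D<4/3$, take $\mathcal Q_0=\mathcal B_D$ and $\mathcal Q_1=\mathcal B_{(1+\beta)D}$. For $c\le7/4$, the partition $\mathcal B_c$ is $7/4$-good at levels $T\le c$. It is $2$-good at levels $T\ge c$, where all its bags are light for the target ratio $2$. Thus both partitions are $2$-robust, and $\mathcal Q_1$ is $7/4$-good for $T\le(1+\beta)D$. For larger $T$, no bag of $\mathcal Q_0$ is heavy for the target ratio $r$, so $\mathcal Q_0$ is $r$-good.

If $D\ge4/3$, let $\mathcal Q_1$ be the partition from Lemma 6 with $\beta$ in place of $\alpha$. If it is $1$-consistent and $r$-robust, take $\mathcal Q_0=\mathcal Q_1$. Otherwise it is $7/4$-robust, and any $1$-consistent and $2$-robust $\mathcal Q_0$ will do.

We obtain one as in [1], by replacing each part of $\mathcal F$ with a balanced partition into $k=\lfloor m/\hat m\rfloor$ bags. Grouping the machines of an optimal $m$-machine schedule shows that $D\le k+1$, so these bags have size at most $2$ by Lemma 1. For the target ratio $2$, every surplus is nonnegative, and Lemma 2 applies at all levels.

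For the lower bound, let $j=\lceil m\sqrt{\alpha/2}\,\rceil\le m/2$ and $t=j/m$. Take $\hat m=m$ and $m(m-j)$ equal jobs of total size $m$. Then $opt(m)=1$ and $opt(m-j)=1/(1-t)$.

Consider any partition, padded with empty bags to exactly $m$ bags. Let $X$ and $Y$ be its makespans on $m$ and $m-j$ machines. Some optimal schedule on $m-j$ machines gives every machine a bag, and then at least $m-2j$ machines have exactly one bag. Hence $m\le jY+(m-2j)X$. For an algorithm with robustness $\rho$, taking expectations gives
$$1\le\frac{t\rho}{1-t}+(1-2t)(1+\alpha).$$
Since $\sqrt{\alpha/2}\le t\le\sqrt{\alpha/2}+1/m$, it follows that
$$\rho\ \ge\ (1-t)\left(2-\frac\alpha t\right)\ \ge\ 2-2t-\frac\alpha t\ \ge\ 2-2\sqrt{2\alpha}-\frac2m .\qquad∎$$

## References

1. E. Balkanski, T. Ou, C. Stein, H.-T. Wei. Scheduling with speed predictions. arXiv:2205.01247 (2022).
2. M. Buchem, F. Eberle, H. K. Kasuya Rosado, K. Schewior, A. Wiese. Scheduling on a stochastic number of machines. arXiv:2407.15737 (2024).
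3. M. Buchem, N. Megow, M. Weber. Speed-robust scheduling for total completion time. arXiv:2611.20795 (2026).
4. W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. Mathematical Programming 34 (1986).
5. F. Eberle, R. Hoeksma, N. Megow, L. Nölke, K. Schewior, B. Simon. Speed-robust scheduling: sand, bricks, and rocks. arXiv:2011.05181 (2020).
6. L. Epstein, A. Levin. Efficient approximation schemes for scheduling on a stochastic number of machines. arXiv:2409.10155 (2024).
7. W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. Combinatorica 1 (1981).
8. R. L. Graham. Bounds for certain multiprocessing anomalies. Bell System Technical Journal 45 (1966).
9. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML (2018).
10. J. Minařík, J. Sgall. Speed-robust scheduling revisited. arXiv:2407.11670 (2024).
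11. C. Stein, M. Zhong. Scheduling when you do not know the number of machines. ACM Transactions on Algorithms 16 (2020).

## A Missing Analysis from Section 4.1

The proof of Lemma 7 combines the linear grouping of Fernandez de la Vega and Lueker [7] with a rounding of cone coefficients, as in the proximity argument of Cook et al. [4]. The only external fact it needs is the rational Minkowski–Weyl theorem: a cone defined by finitely many homogeneous linear inequalities with integer coefficients is generated by finitely many integer vectors.

*Proof of Lemma 7.* Let $\delta=\epsilon/1000$. Throughout, $O(1)$ denotes a quantity bounded in terms of $\epsilon$ alone. A job is *small* if its size is at most $\delta$, and *large* otherwise.

*Step 1: patterns.* Divide the large jobs into $K=\lceil\log_{1+\epsilon}(1/\delta)\rceil$ *classes*, so that sizes within a class differ by a factor of at most $1+\epsilon$. Sort each class by non-increasing size. Cut it into consecutive *blocks* of $s=\lceil\delta a/K\rceil$ jobs, where the last block may be shorter.

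There are at most $a/\delta$ large jobs, and hence at most $H=\lfloor K/\delta^2\rfloor+K$ blocks. We add empty blocks so that there are exactly $H$. The *pattern* of a bag $B$ lists its number of jobs from each block, followed by $\lfloor p(B)/\delta\rfloor$. All patterns lie in the set $\Pi=\{0,\dots,\lfloor2/\delta\rfloor\}^{H+1}$, which depends only on $\epsilon$.

*Step 2: choosing half of each packing.* Let $z=(x,y)$, where $x_\pi$ and $y_\pi$ count the bags with pattern $\pi$ in $\mathcal A$ and $\mathcal B$. Both partitions contain the same jobs, so $z$ belongs to the cone
$$\Big\{(x,y)\in\mathbb R_{\ge0}^\Pi\times\mathbb R_{\ge0}^\Pi\ :\ \sum_\pi x_\pi\pi_h=\sum_\pi y_\pi\pi_h\ \text{ for }h=1,\dots,H\Big\}.$$
This cone depends only on $\epsilon$. Fix integer generators $g_1,\dots,g_\ell$ for it, and write $z=\sum_i\lambda_ig_i$ with $\lambda_i\ge0$. Set
$$z'=\sum_i\lfloor\lambda_i/2\rfloor\,g_i,\qquad z''=z-z'.$$
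Both are integer points of the cone, and both are at most $z$ in every coordinate. Each is within $\ell_1$-distance $\sum_i\|g_i\|_1=O(1)$ of $z/2$.

The linear function $\sum_\pi x_\pi-\sum_\pi y_\pi$ has value $a-b$ at $z$. Its value is therefore at most $(a-b)/2$ at one of $z'$ and $z''$. Choose $\mathcal A^*\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$ with the pattern counts given by this point. They contain equally many jobs from every block, and
$$|\mathcal A^*|-|\mathcal B'|\le\frac{a-b}2,\qquad|\mathcal A^*|\ge\frac a2-O(1),\qquad\Big|V-\frac P2\Big|\le\delta a+O(1),\tag{4}$$
where $V$ is the total size of $\mathcal B'$. The last bound holds because a pattern determines the size of a bag up to $\delta$, and $b\le a$.

*Step 3: the large jobs.* We use copies of the bags of $\mathcal A^*$, without their small jobs, as templates for the jobs of $\mathcal B'$. Fix a class. Let $u_1,\dots,u_k$ be its jobs in $\mathcal A^*$ and $v_1,\dots,v_k$ its jobs in $\mathcal B'$, both in the sorted order of the class.

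The block counts agree, so $u_i$ and $v_i$ lie in the same block. A block has at most $s$ jobs, so $v_{i+s}$ lies in a later block and is no larger than $u_i$. Replace $u_i$ by $v_{i+s}$ for all $i\le k-s$. Replace the at most $s$ remaining jobs $u_i$ by the remaining jobs $v_i$ in any order.

After doing this for all classes, every bag has size at most $1+\epsilon$. At most $Ks\le\delta a+O(1)$ bags have size more than $1$.

*Step 4: the small jobs.* Add the small jobs of $\mathcal B'$ one at a time, each to a bag whose size then stays at most $1$. If some job cannot be added, every bag has size more than $1-\delta$. By (4) and $P\le a$, the remaining jobs then have total size at most
$$V-(1-\delta)|\mathcal A^*|\le2\delta a+O(1).$$
Add them to bags of size at most $1$, moving to a new bag only when the next job would raise the size above $1+\epsilon$. Each bag used, except the last, receives total size more than $\epsilon-\delta\ge\epsilon/2$. We thus need at most $4\delta a/\epsilon+O(1)=a/250+O(1)$ bags. At least $a/2-\delta a-O(1)$ are available, which is enough for large $a$.

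Let $\mathcal A'$ consist of the resulting nonempty bags. Property (i) follows from (4), and (ii) holds by construction. At most $a/200+O(1)$ of the bags have size more than $1$, and each has size at most $6/5$. The other bags have total size at least
$$\frac P2-\delta a-\frac65\cdot\frac a{200}-O(1)\ \ge\ \frac P2-\frac a{100}-O(1)\ \ge\ 0.48\,P-O(1),$$
where the last step uses $P\ge a/2$. This is at least $4P/9$ when $a_0$ is large enough, which proves (iii). ∎
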